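\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathcal R_\eta}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
\Large\bf Sharp support bounds and stable refitting in $\alpha\ell_1-\beta\ell_2$ regularization of ill-posed problems
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\begin{quote}
{\bf Abstract.} Minimizers of the Tikhonov functional with penalty $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$ are known to have finite support. We ask how large the support is when the problem is ill-posed, and find that the negative term acts as a spectral cut-off. For a compact linear operator, a local minimizer $x$ has at most one more nonzero component than the operator has singular values $\sigma_j$ with $\sigma_j^2\ge\beta/\|x\|_{\ell_2}$. For a class of nonlinear operators we determine the asymptotic level of the cut-off, and we prove that it is sharp for every prescribed sequence of singular values. When the level is positive, exponentially ill-posed problems have regularized solutions with $O(\log(1/\alpha))$ nonzero components. For $\ell_1$ regularization, no decay of the singular values improves the bound $o(1/\alpha)$. We also prove that least-squares refitting on the selected support converges for linear problems with fixed $\beta/\alpha\in(0,1)$, without any source condition. For $\beta=0$ it can fail under every parameter choice. In the linear case, points with these properties are obtained from a modified soft thresholding iteration.
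\end{quote}

\section{Introduction}

The penalty $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$ is used because it is expected to give sparser solutions than the $\ell_1$-norm, particularly when the columns of the operator are nearly dependent \cite{DH19,YLHX15}. Ding and Han \cite{DH20} analyzed it for nonlinear ill-posed problems. They proved well-posedness, convergence rates and finiteness of the support of every minimizer. All of these conclusions also hold for $\beta=0$. We therefore ask: \emph{how sparse are the regularized solutions of an ill-posed problem, and what does the term $-\beta\|\cdot\|_{\ell_2}$ contribute?}

Let $Y$ be a real Hilbert space and $F:\ell_2\to Y$. The equation $F(x)=y$ is to be solved from data with $\|y^\delta-y\|\le\delta$, by minimizing
\begin{equation}\label{J}
\J(x)=\J^\delta_{\alpha,\beta}(x)=\frac12\|F(x)-y^\delta\|^2+\alpha\R(x),\qquad \R(x)=\|x\|_{\ell_1}-\eta\|x\|,
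\end{equation}
where $\alpha>0$ and $\eta=\beta/\alpha\in[0,1]$. A norm without subscript is a Hilbert space norm or an operator norm. We write $I(x)$ for the support of $x$, $\|x\|_0$ for its cardinality, and $\ell_2(I)$ for the vectors supported in $I$. For a compact linear operator $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
\[
N(t)=\#\{j\mid\sigma_j^2\ge t\}\quad(t>0),\qquad N(t)=\infty\quad(t\le0).
\]
Thus $N(t)$ counts the terms in a truncated singular value decomposition.

Finiteness of the support follows from the linear growth of the penalty at zero \cite{DH20,G10}. The result closest to ours is due to Yin, Lou, He and Xin \cite{YLHX15}: for a matrix and $\alpha=\beta$, the active columns at a local minimizer are linearly independent, so their number is at most the rank. This gives no information for an injective operator on $\ell_2$. Second order conditions are the standard tool for separable concave penalties. Lv and Fan \cite{LF09} compare the smallest eigenvalue of the active Gram matrix with the concavity of the penalty, and Chen, Xu and Ye \cite{CXY10} derive lower bounds for the nonzero components. We start from the same tool. The support bounds in \cite{F22,FTZ20,ZZ12} and the recent error bounds for $\ell_1-\ell_2$ in \cite{HWY26} assume conditions of restricted isometry or restricted eigenvalue type. These fail for compact operators on $\ell_2$, because $\|Ae_i\|\to0$.

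A related question concerns refitting, that is, solving the unpenalized least-squares problem on the selected support. It has been analyzed under restricted eigenvalue conditions \cite{BC13}, and with additional sign constraints \cite{BBRS17}. Wu, Dong and Yin \cite{WDY26} use it with the $\ell_1-\ell_2$ penalty and bound the error once the correct support has been identified. For ill-posed problems, however, least squares on finite dimensional subspaces need not converge even with exact data, as Seidman showed \cite{S80}.

In this paper we answer both questions. For compact linear $F=A$, every nonzero local minimizer satisfies
\[
\|x\|_0\le1+N(\beta/\|x\|).
\]
We then treat operators $F=G\circ\hat b$, where $\hat b$ applies a scalar function $b$ to each component and $G'$ is controlled by a linear operator $A$. This class contains the measurement model of \cite[Section 5]{DH20}. If $x^\dagger$ is the exact solution, the deciding quantity is
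\begin{equation}\label{theta}
\theta=\frac{\eta}{\|x^\dagger\|}-|b''(0)|.
\end{equation}
Theorems \ref{nonlin} and \ref{sharp} show that, as $\alpha\to0$, the worst-case support size for given singular values is
\[
\min\{N(\theta\alpha),\,o(1/\alpha)\},
\]
up to an arbitrarily small change of $\theta$. The exact solution need not be sparse. When $\theta>0$, the operator is bounded below by a multiple of $\sqrt\alpha$ on the selected support, and this makes refitting convergent. In contrast, we construct a linear problem for which the refitted $\ell_1$ solution has norm at least $\alpha^{-1/4}$ for every $\alpha\in(0,1]$.

Section \ref{sec2} proves the upper bounds and Section \ref{sec3} their sharpness. Refitting is studied in Section \ref{sec4}. Section \ref{sec5} shows that in the linear case no global minimization is needed.

\section{Sparsity of the regularized solutions}\label{sec2}

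By a local minimizer we mean an $x\in\ell_1$ that minimizes $\J$ on an $\ell_2$-neighborhood of $x$. We use the convention $x/\|x\|=0$ for $x=0$. We first record what the first order condition gives.

\begin{lemma}\label{first}
Let $F$ be Fr\'echet differentiable at a local minimizer $x$, and let $r=F(x)-y^\delta$. Then
\begin{equation}\label{stat}
F'(x)^*r+\alpha\xi-\beta\frac{x}{\|x\|}=0,\qquad |\xi_i|\le1,\quad \xi_i=\sign x_i\ \text{ for } i\in I(x),
\end{equation}
and consequently
\begin{equation}\label{firstbound}
\|x\|_0\le\big(\eta+\|F'(x)^*r\|/\alpha\big)^2.
\end{equation}
\end{lemma}
\begin{proof}
The one-sided derivatives of $\J$ in the directions $\pm e_i$ are nonnegative, which gives \eqref{stat}. Then \eqref{firstbound} follows from $\|x\|_0\le\|\xi\|^2$.
\end{proof}

\subsection{The linear case}

Let $F=A$ be bounded and linear. For $x\ne0$ put $u=x/\|x\|$, $\kappa=\beta/\|x\|$ and
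\[
Q_x(h)=\|Ah\|^2-\kappa\big(\|h\|^2-\langle h,u\rangle^2\big).
\]

\begin{theorem}[Spectral cut-off]\label{lin}
Let $\beta>0$. Every local minimizer $x\neq0$ satisfies
\begin{equation}\label{second}
Q_x(h)\ge0\qquad\text{for all }h\in\ell_2(I(x)).
\end{equation}
Every finitely supported $x\ne0$ that satisfies \eqref{second} has the following properties.
\begin{enumerate}
\item[\rm(i)] If $A$ is compact, then $\|x\|_0\le1+N(\kappa)$.
\item[\rm(ii)] If all columns $Ae_i$ lie within distance $\sqrt{\kappa/2}$ of one $m$-dimensional subspace of $Y$, then $\|x\|_0\le2(m+1)$.
\item[\rm(iii)] For all $h\in\ell_2(I(x))$,
\[
\|Ah\|^2\ge\frac{\kappa\|Au\|^2}{\kappa+\|A\|^2}\,\|h\|^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The set $I=I(x)$ is finite by Lemma \ref{first}. For $h\in\ell_2(I)$, the function $t\mapsto\|x+th\|_{\ell_1}$ is affine near $0$. So $Q_x(h)$ is the second derivative of $\J(x+th)$ at $t=0$, and \eqref{second} follows. Put $s=|I|$.

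(i) We have $\|Ah\|^2\ge\kappa\|h\|^2$ on the $(s-1)$-dimensional space $\ell_2(I)\cap u^\perp$. The min-max principle gives $s-1\le N(\kappa)$.

(ii) Let $P$ be the orthogonal projection onto the subspace. The vectors $h\in\ell_2(I)\cap u^\perp$ with $PAh=0$ form a space of dimension at least $s-m-1$, on which $\|(A-PA)h\|^2\ge\kappa\|h\|^2$. Computing the Hilbert--Schmidt norm of $A-PA$ on $\ell_2(I)$, we get
\[
(s-m-1)\kappa\le\sum_{i\in I}\|(A-PA)e_i\|^2\le s\kappa/2 .
\]

(iii) Let $\mu$ be the smallest eigenvalue of the Gram matrix $(\langle Ae_i,Ae_j\rangle)_{i,j\in I}$, with unit eigenvector $h$, and let $c=\langle h,u\rangle$. By \eqref{second}, $1-c^2\le\mu/\kappa$. Since $Ah\perp A(u-ch)$,
\[
\|Au\|^2\le c^2\mu+\|A\|^2(1-c^2)\le\mu\,(1+\|A\|^2/\kappa).\qedhere
\]
\end{proof}

The theorem and its proof apply equally in $\mathbb R^n$, and (ii) does not depend on $n$.

\begin{example}[Backward heat equation]
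Let $Y$ be $L^2$ of the circle with normalized measure, $k(t)=\sum_{j\in\mathbb Z}e^{-j^2}\cos jt$, and $Ae_i=k(\cdot-2\pi i/n)$ for $1\le i\le n$. Then $A$ is injective. For $y^\delta=1$, $\alpha<1$ and $\beta=0$, the minimizer is unique, nonzero and invariant under cyclic shifts. So it has $n$ nonzero components.

Now let $0<\beta<\alpha$ and $\|y^\delta\|\le1$. Pairing \eqref{stat} with $x$ gives $(\alpha-\beta)\|x\|\le\langle y^\delta-Ax,Ax\rangle\le1/4$, hence $\kappa\ge4\beta(\alpha-\beta)$. The columns lie within $e^{-l^2}$ of the trigonometric polynomials of degree at most $l$. Therefore every local minimizer has at most $4l+4$ nonzero components if $e^{-2l^2}\le2\beta(\alpha-\beta)$. For $\alpha=2\beta=10^{-6}$ this bound is $20$, on every grid.
\end{example}

\subsection{The nonlinear case}

For nonlinear $F$ the residual enters the second order condition, so we pass to the limit of small noise. Fix $\eta$ and $x^\dagger\in\ell_1\setminus\{0\}$ with $F(x^\dagger)=y$. Let
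\[
\alpha_n\to0,\qquad\beta_n=\eta\alpha_n,\qquad\|y^{\delta_n}-y\|\le\delta_n,\qquad\delta_n^2/\alpha_n\to0,
\]
where $\delta_n=0$ is allowed. Write $\J_n$ for the corresponding functional.

\begin{definition}
A sequence $\{x^n\}$ is called \emph{regularizing} if $x^n$ is a local minimizer of $\J_n$ for all large $n$ and, with $r^n=F(x^n)-y^{\delta_n}$,
\begin{equation}\label{reg}
\|x^n-x^\dagger\|\to0,\qquad\|r^n\|^2/\alpha_n\to0.
\end{equation}
\end{definition}

The next lemma shows that this is the usual situation. For $D=\ell_2$, part (i) is essentially the convergence theorem of \cite{DH20}. For results related to (ii), see \cite{OH23}.

\begin{lemma}\label{conv}
{\rm(i)} Let $D=\ell_2$ and $\eta<1$, or let $D$ be a closed ball around $x^\dagger$ and $\eta\le1$. Suppose that $F$ is weakly sequentially closed and that $x^\dagger$ is the unique minimizer of $\R$ among the solutions in $D$. Then minimizers of $\J_n$ over $D$ exist and form a regularizing sequence.

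{\rm(ii)} Let $F=A$ be bounded, linear and injective, and $\eta<1$. If $x^n$ satisfies \eqref{stat} for $\J_n$, then \eqref{reg} holds. In particular, every sequence of local minimizers is regularizing.
\end{lemma}
\begin{proof}
Suppose that $x^n\rightharpoonup x$ in $\ell_2$ with $\{x^n\}$ bounded in $\ell_1$, and put $d_n=\|x^n-x\|_{\ell_1}$. Since $\big||x^n_i|-|x_i^n-x_i|\big|\le|x_i|$, dominated convergence gives
\begin{equation}\label{BL}
\|x^n\|_{\ell_1}=\|x\|_{\ell_1}+d_n+o(1).
\end{equation}
Also $\|x^n\|^2\le\|x\|^2+d_n^2+o(1)$. Hence
\begin{equation}\label{lsc}
\R(x^n)\ge\R(x)+\Big(d_n+\|x\|-\sqrt{\|x\|^2+d_n^2}\Big)+o(1).
\end{equation}
The bracket is nonnegative. If $x\ne0$, it tends to zero only when $d_n\to0$.

(i) The sublevel sets of $\R$ in $D$ are bounded in $\ell_1$, so minimizers exist by \eqref{lsc} and the direct method. Comparison with $x^\dagger$ gives
\[
\frac{\|r^n\|^2}{2\alpha_n}+\R(x^n)\le\R(x^\dagger)+\frac{\delta_n^2}{2\alpha_n}.
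\]
Every weak cluster point is therefore a solution in $D$ with penalty at most $\R(x^\dagger)$. Thus $x^n\rightharpoonup x^\dagger$, and inserting \eqref{lsc} yields \eqref{reg}. In particular $x^n$ is an interior point of $D$ for large $n$.

(ii) Pair \eqref{stat} with $x^n-x^\dagger$ and use $\langle r^n,A(x^n-x^\dagger)\rangle\ge(\|r^n\|^2-\delta_n^2)/2$. This gives
\[
\frac{\|r^n\|^2}{2\alpha_n}+\|x^n\|_{\ell_1}-\|x^\dagger\|_{\ell_1}-\eta\|x^n-x^\dagger\|_{\ell_1}\le\frac{\delta_n^2}{2\alpha_n}.
\]
So $\{x^n\}$ is bounded in $\ell_1$ and $r^n\to0$. Injectivity implies $x^n\rightharpoonup x^\dagger$. By \eqref{BL}, $\|r^n\|^2/(2\alpha_n)+(1-\eta)\|x^n-x^\dagger\|_{\ell_1}\to0$.
\end{proof}

\begin{assumption}\label{ass}
$F=G\circ\hat b$, where $\hat b(x)=(b(x_i))_i$, and the following hold.

(i) $b\in C^2(\mathbb R)$, $b(0)=0$, $b'(0)=1$, and $b'(x_i^\dagger)\ne0$ for all $i$.

(ii) $G$ is Fr\'echet differentiable in a ball around $z^\dagger=\hat b(x^\dagger)$. There are $\gamma\ge0$ and an injective bounded linear operator $A$ from $\ell_2$ into a Hilbert space such that, for $z,\tilde z$ in this ball and $h\in\ell_2$,
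\begin{equation}\label{nl}
\|G'(z^\dagger)h\|\le\|Ah\|,\qquad\|(G'(z)-G'(\tilde z))h\|\le\gamma\|z-\tilde z\|\,\|Ah\|.
\end{equation}
\end{assumption}

\begin{remark}
The constant $\gamma$ need not be small. Condition (ii) holds with $A=G'(z^\dagger)$ if this operator is injective and $G'(z)=R_zA$ with $R_z$ Lipschitz in $z$. This is a condition of the type used in \cite{HNS95}. It also holds for $G=\hat a\circ K$, where $K$ is bounded, linear and injective and $\hat a'$ is locally Lipschitz; then $A$ is a multiple of $K$. The model $\hat a(K\hat b(x))$ of \cite{DH20}, with $b(t)=t+t^d$ and $d\ge2$, has this form.
\end{remark}

\begin{theorem}[Nonlinear cut-off]\label{nonlin}
Let Assumption \ref{ass} hold, let $\{x^n\}$ be regularizing, and let $\theta'<\theta$, with $\theta$ as in \eqref{theta}. Then, for all large $n$,
\begin{equation}\label{cond}
\|Ah\|^2\ge\theta'\alpha_n\|h\|^2\qquad\text{for all }h\in\ell_2(I(x^n)).
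\end{equation}
If $A$ is compact, then $\|x^n\|_0\le N(\theta'\alpha_n)$ for all large $n$. In any case $\alpha_n\|x^n\|_0\to0$.
\end{theorem}
\begin{proof}
The map $\hat b$ is continuously differentiable on $\ell_2$, so $F'$ is bounded near $x^\dagger$. The last assertion follows from \eqref{firstbound} and \eqref{reg}. The second follows from \eqref{cond} by the min-max principle. It remains to prove \eqref{cond}, and we may assume $\theta'>0$.

The set $\{x^\dagger_i\mid i\in\mathbb N\}\cup\{0\}$ is compact and $b'$ has no zero on it. Hence there is $c>0$ with $|b'(x_i)|\ge c$ for all $i$ and all $x$ near $x^\dagger$. Fix a large $n$ and omit it from the notation. Let $z=\hat b(x)$ and $u=x/\|x\|$, and let $h\in\ell_2(I(x))$ be a unit vector. As $I(x)$ is finite, there is a $C^2$ curve $x(t)$ in $\ell_2(I(x))$ with $x(0)=x$ and $\hat b(x(t))=z+th$. Its derivatives are
\[
\dot x_i(0)=v_i:=\frac{h_i}{b'(x_i)},\qquad\ddot x_i(0)=-\frac{b''(x_i)}{b'(x_i)}v_i^2 .
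\]
The signs are constant for small $t$, and $|\sign x_i-\eta u_i|\le1$. Therefore
\begin{align}
-\frac{d^2}{dt^2}\R(x(t))\Big|_{t=0}
&=\sum_i(\sign x_i-\eta u_i)\frac{b''(x_i)}{b'(x_i)}v_i^2+\frac{\eta}{\|x\|}\big(\|v\|^2-\langle u,v\rangle^2\big)\nonumber\\
&\ge\sum_iw_i(x)h_i^2-\frac{\eta}{\|x\|}\langle u,v\rangle^2,\label{pen}
\end{align}
where
\[
w_i(x)=\frac1{b'(x_i)^2}\left(\frac\eta{\|x\|}-\left|\frac{b''(x_i)}{b'(x_i)}\right|\right).
\]
By \eqref{nl},
\[
\|G(z+th)-G(z)-tG'(z)h\|\le\frac\gamma2t^2\|Ah\|,\qquad\|G'(z)h\|\le(1+\gamma\|z-z^\dagger\|)\|Ah\|.
\]
Divide the inequality $\J(x(t))+\J(x(-t))-2\J(x)\ge0$ by $\alpha t^2$ and let $t\to0$. With \eqref{pen}, we obtain
\begin{equation}\label{key}
(1+\gamma\|z-z^\dagger\|)^2\frac{\|Ah\|^2}{\alpha}+\gamma\frac{\|r\|}{\sqrt\alpha}\,\frac{\|Ah\|}{\sqrt\alpha}
\ge\sum_iw_i(x)h_i^2-\frac\eta{\|x\|}\langle u,v\rangle^2.
\end{equation}

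Suppose that, along a subsequence, there are unit vectors $h^n\in\ell_2(I(x^n))$ with $\|Ah^n\|^2<\theta'\alpha_n$. By \eqref{reg}, the upper limit of the left side of \eqref{key} is at most $\theta'$. Since $A$ is injective and $Ah^n\to0$, we have $h^n\rightharpoonup0$. Now $w_i(x^n)\to w_i(x^\dagger)$ uniformly in $i$, and $w_i(x^\dagger)\to\theta$ as $i\to\infty$. Hence $\sum_iw_i(x^n)(h_i^n)^2\to\theta$. Finally, $\langle u^n,v^n\rangle$ is the inner product of $h^n$ with the vector $(u^n_i/b'(x^n_i))_i$, which converges in norm. So it tends to zero. Thus \eqref{key} gives $\theta'\ge\theta$, a contradiction.
\end{proof}

\begin{remark}[Degree of ill-posedness]
Let $\theta>0$. If $\sigma_j=O(j^{-a})$ with $a>0$, then $\|x^n\|_0=O(\alpha_n^{-1/(2a)})$. If $\sigma_j=O(e^{-aj})$, then $\|x^n\|_0=O(\log(1/\alpha_n))$.
\end{remark}

\section{Sharpness of the bounds}\label{sec3}

We first show that, for each injective linear operator, \eqref{second} describes the possible local minimizers up to the case of equality. The choice of $w$ below follows an idea from \cite{FG18}.

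\begin{proposition}
Let $F=A$ be bounded, linear and injective. Let $x\ne0$ be finitely supported, with $Q_x$ positive definite on $\ell_2(I(x))$. Then $x$ is a strict local minimizer for some data $y^\delta$. For $\beta=0$ this applies to every finitely supported $x\neq0$.
\end{proposition}
\begin{proof}
Let $I=I(x)$ and $v=\sign x-\eta x/\|x\|\in\ell_2(I)$. The range of $A^*$ is dense, so $w\mapsto(A^*w)|_I$ has a bounded right inverse. Approximating $v$ and then correcting the components in $I$, we find $w$ with $A^*w=v$ on $I$ and $|(A^*w)_i|\le1/2$ off $I$. Put $y^\delta=Ax+\alpha w$, and let $h'$ be the part of $h$ outside $I$. For small $h$,
\[
\J(x+h)-\J(x)\ge\frac\alpha2\|h'\|_{\ell_1}+\frac12Q_x(h)-O(\|h\|^3).
\]
Since $Q_x(h)\ge c\|h\|^2-C\|h\|\|h'\|$ with $c>0$, the right side is positive for small $h\ne0$.
\end{proof}

The main result of this section is that both support bounds in Theorem \ref{nonlin} are attained with exact data, whatever the singular values and the function $b$ are.

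\begin{theorem}[Sharpness]\label{sharp}
Let $\sigma_1\ge\sigma_2\ge\cdots>0$ tend to zero. Let $\eta\in[0,1]$, $\rho>0$, and $b\in C^2(\mathbb R)$ with $b(0)=0$, $b'(0)=1$. Let $\theta'>\theta:=\eta/\rho-|b''(0)|$; if $\eta=0$ and $b(t)=t$, the value $\theta'=0$ is also allowed. Let $\omega$ be a positive function with $\omega(\alpha)\to0$ as $\alpha\to0$.

Then there are an injective compact operator $A$ on $\ell_2$ with singular values $\sigma_j$, an $x^\dagger\in\ell_1$ with $\|x^\dagger\|=\rho$, and parameters $\alpha_k\to0$ with the following properties. The operator $F=A\circ\hat b$ satisfies Assumption \ref{ass}. Regularizing sequences for exact data exist, and each of them satisfies
\[
\|x^k\|_0\ge\min\{N(\theta'\alpha_k),\ \omega(\alpha_k)/\alpha_k\}\qquad\text{for all large }k.
\]
If $b$ is injective and $\eta<1$, this applies to the global minimizers.
\end{theorem}
\begin{proof}
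Replacing $b(t)$ by $-b(-t)$ and $x$ by $-x$ if necessary, we assume $b''(0)\le0$. Enlarging $\omega$, we assume $\omega(\alpha)\ge\sqrt\alpha$. Choose $\theta_1\in(\theta,\theta')$, or $\theta_1=0$ in the exceptional case. Then
\begin{equation}\label{gap}
\sigma_j^2>\theta_1\alpha\qquad\text{whenever }j\le N(\theta'\alpha).
\end{equation}
Let $\psi$ be the inverse of $b$ near $0$, and put $\varphi_\varrho(\zeta)=\psi'(\zeta)(1-\eta\psi(\zeta)/\varrho)$. We have $\varphi_\rho(0)=1$ and $\varphi_\rho'(0)=-\theta$. So there is $\tau\in(0,\rho)$ such that
\begin{equation}\label{phi}
0<\psi'\le2,\quad|\varphi_\varrho|\le2,\quad\varphi_\varrho'\ge-\theta_1\qquad\text{on }[-2\tau,2\tau],\ \text{ for }|\varrho-\rho|\le\tau.
\end{equation}
In the exceptional case this holds because $\varphi_\varrho\equiv1$.

\emph{Construction.} We define $0=n_0<n_1<\cdots$ and write $B_k=\{n_{k-1}+1,\dots,n_k\}$ and $s_k=\sigma_{n_{k-1}+1}$. Take $\alpha_1=1$ and $n_1$ with $\rho/\sqrt{n_1}\le\psi(\tau)$. For $k\ge2$, take $\alpha_k<\alpha_{k-1}/2$ so small that
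\[
n_k:=\min\{N(\theta'\alpha_k),\lceil\omega(\alpha_k)/\alpha_k\rceil\}>n_{k-1},\qquad2\alpha_kn_k<2^{-k}\tau s_k^2.
\]
This is possible because $n_k\to\infty$ and $\alpha_kn_k\to0$ as $\alpha_k\to0$. Put $c_k=2^{-k}\tau/n_k$ for $k\ge2$, and let $x^\dagger$ equal $\psi(c_k)$ on $B_k$. These blocks have total $\ell_1$-norm at most $\tau$. We can therefore choose $c_1\in(0,\tau]$ so that the value $\psi(c_1)$ on $B_1$ gives $\|x^\dagger\|=\rho$. For all large $k$,
\begin{equation}\label{mean}
2\alpha_k<s_j^2c_j,\qquad 1\le j\le k.
\end{equation}
Let $A$ be symmetric and block diagonal. Its block on $B_k$ has the eigenvalues $\sigma_j$, $j\in B_k$, and the constant vector is an eigenvector for $s_k$.

Assumption \ref{ass} holds with $G=A$ and $\gamma=0$. The operator $F$ is weakly sequentially continuous. It is injective near $x^\dagger$, and on all of $\ell_2$ if $b$ is injective. Lemma \ref{conv}(i) gives the assertions about existence and about global minimizers.

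\emph{The support.} Let $x=x^k$ belong to a regularizing sequence, $z=\hat b(x)$ and $\varphi=\varphi_{\|x\|}$. For large $k$ we have $|\|x\|-\rho|\le\tau$, $|z_i|\le2\tau$ and $x_i=\psi(z_i)$ for all $i$. Multiplying the $i$th component of \eqref{stat} by $\psi'(z_i)$ gives
\begin{equation}\label{nu}
(A^2(z-z^\dagger))_i+\alpha_k\varphi(z_i)=\nu_i:=\alpha_k\psi'(z_i)(1-\xi_i).
\end{equation}
Here $\nu_i\ge0$, and $\nu_i=0$ if $z_i>0$.

Fix $j\le k$ and let $\bar z$ be the mean of $z$ on $B_j$. Averaging \eqref{nu} over $B_j$ gives $s_j^2(\bar z-c_j)\ge-2\alpha_k$, so $\bar z>0$ by \eqref{mean}. Let $h_i=z_i-\bar z$ on $B_j$ and $h_i=0$ elsewhere. Then $\nu_ih_i\le0$ for all $i$, and $h$ has mean zero. Pairing \eqref{nu} with $h$ and using \eqref{phi}, we get
\[
0\ge\|Ah\|^2+\alpha_k\sum_{i\in B_j}(\varphi(z_i)-\varphi(\bar z))h_i\ge(\sigma_{n_k}^2-\theta_1\alpha_k)\|h\|^2.
\]
By \eqref{gap}, $h=0$. So $z_i=\bar z>0$ on $B_j$. This holds for every $j\le k$, whence $\|x\|_0\ge n_k$.
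\end{proof}

\begin{remark}
For $\eta=0$ and $b(t)=t$, the choice $\theta'=0$ gives $\|x^k\|_0\ge\omega(\alpha_k)/\alpha_k$, however fast the singular values decay. The functional for exact data depends on $A$ only through $A^*A$. Hence this behavior occurs for \emph{every} injective compact operator on $\ell_2$, after an orthogonal change of basis.
\end{remark}

\begin{remark}[A threshold in $\eta$]
Let $b(t)=t+t^2$ and $\sigma_j=e^{-j}$. If $\eta>2\|x^\dagger\|$, the support has size $O(\log(1/\alpha))$. If $\eta<2\|x^\dagger\|$, no bound better than $o(1/\alpha)$ holds in general. In particular, the Lipschitz condition on $F'$ that yields finite support in \cite{DH20} does not suffice for a cut-off. For $b(t)=t+t^d$ with $d\ge3$, every $\eta>0$ gives the logarithmic bound.
\end{remark}

\section{Convergence of the refitted solutions}\label{sec4}

For a regularized solution $x$, a \emph{refitted solution} is
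\begin{equation}\label{refit}
\hat x\in\arg\min\{\|F(v)-y^\delta\|\mid v\in\ell_2(I(x))\}.
\end{equation}
No penalty is used in this step, so its stability depends entirely on the set $I(x)$.

\subsection{The case $\beta>0$}

\begin{theorem}[Convergence]\label{refitconv}
Let $\{x^n\}$ be regularizing. Assume one of the following.
\begin{enumerate}
\item[\rm(i)] $F=A$ is bounded and linear, $y\ne0$ and $\eta>0$.
\item[\rm(ii)] Assumption \ref{ass} holds with $A=G'(z^\dagger)$, we have $\theta>0$, and \eqref{refit} is restricted to $\|v-x^n\|\le\varrho$, where $\varrho>0$ is sufficiently small and independent of $n$.
\end{enumerate}
Then there is $C$ such that, for all large $n$,
\[
\|\hat x^n-x^n\|\le C\,\frac{\|F(x^n)-y^{\delta_n}\|}{\sqrt{\alpha_n}}.
\]
In particular, $\|\hat x^n-x^\dagger\|\to0$.
\end{theorem}
\begin{proof}
(i) Since $x^n\to x^\dagger$ and $Ax^\dagger\ne0$, Theorem \ref{lin}(iii) gives $\|Ah\|^2\ge c\beta_n\|h\|^2$ on $\ell_2(I(x^n))$ for large $n$, with $c>0$ independent of $n$. The vector $A(\hat x^n-x^n)$ is the orthogonal projection of $-r^n$ onto $A\ell_2(I(x^n))$, so its norm is at most $\|r^n\|$. This proves the estimate.

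(ii) Choose $\varrho$ so that $\|v-x^\dagger\|\le2\varrho$ implies that $|b'(v_i)|\ge c>0$ for all $i$, that $\hat b(v)$ lies in the ball of Assumption \ref{ass}, and that $\gamma\|\hat b(v)-z^\dagger\|\le1/2$. For large $n$ this applies to $x^n$ and $\hat x^n$. The vector $h=\hat b(\hat x^n)-\hat b(x^n)$ is supported in $I(x^n)$, and $\|h\|\ge c\|\hat x^n-x^n\|$. Integrating \eqref{nl} along the segment from $\hat b(x^n)$ to $\hat b(\hat x^n)$ gives
\[
\|F(\hat x^n)-F(x^n)-Ah\|\le\tfrac12\|Ah\|.
\]
Hence $\|Ah\|\le2\|F(\hat x^n)-F(x^n)\|\le4\|r^n\|$. The estimate follows from \eqref{cond} with $\theta'=\theta/2$.

In both cases \eqref{reg} gives the convergence.
\end{proof}

\begin{remark}
If the residual is $O(\delta)$, refitting changes the solution by $O(\delta/\sqrt\alpha)$. This is the order of the propagated noise in quadratic Tikhonov regularization. By Lemma \ref{conv}(ii), for injective linear $A$ and $0<\eta<1$ the theorem covers every nonzero $x^\dagger\in\ell_1$ and every choice of local minimizers.
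\end{remark}

\subsection{The case $\beta=0$}

On a fine grid, $\ell_1$ regularization tends to split a spike between two neighboring nodes \cite{DP17}. We arrange that such a splitting occurs for every value of $\alpha$, at a position that does not fit the data.

\begin{lemma}\label{block}
For each integer $M\ge100$ there are an injective matrix $B$ with $\|B\|^2\le2M$ and a vector $u\neq0$ with $\|u\|_{\ell_1}\le20$ that have the following property. For every $\alpha\in[1,2]$, the minimizer of $\frac12\|Bx-Bu\|^2+\alpha\|x\|_{\ell_1}$ has a refitted solution with $\|\hat x\|\ge M/100$.
\end{lemma}
\begin{proof}
Let $d=1/M$. Let $T_0$ and $T_1$ be the sets of even and odd multiples of $d$ in $[0,1]$. For $\iota\in\{0,1\}$, let $B_\iota$ have the columns
\[
a_t=\frac{(2t,1)}{1+t^2}\in\mathbb R^2,\qquad t\in T_\iota .
\]
Put $g=(1,5)$. Since $1/10$ is a convex combination of points of $T_\iota$, we have $g=B_\iota u^\iota$ with $\|u^\iota\|_{\ell_1}\le10$.

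Let $f(p,\alpha)=1-10p+\alpha p(1-2p^2)$. For $\alpha\in[1,2]$ we have $f(\frac1{10},\alpha)>0>f(\frac18,\alpha)$, and $|\partial_pf|\le10$ on $[0.09,0.13]$. So the finitely many compact sets
\[
\Lambda_p=\{\alpha\in[1,2]\mid|f(p,\alpha)|\le5d\},\qquad p\in d\mathbb Z\cap[0.09,0.13],
\]
cover $[1,2]$.

Fix $p$ and $\alpha\in\Lambda_p$. The pair $S=\{p-d,p+d\}$ lies in one of the sets $T_\iota$. For $w=(p,1-p^2+d^2)$,
\[
\langle a_t,w\rangle=1-\frac{(t-p)^2-d^2}{1+t^2}.
\]
This equals $1$ on $S$ and lies in $(0,1)$ on $T_\iota\setminus S$. Let $x$ be the solution of $B_\iota x=g-\alpha w$ supported in $S$, and write $x_{p\pm d}=(1+(p\pm d)^2)\mu_\pm$. Then
\begin{equation}\label{mu}
\mu_++\mu_-=5-\alpha(1-p^2+d^2),\qquad2d(\mu_+-\mu_-)=f(p,\alpha)+2\alpha pd^2.
\end{equation}
Thus $\mu_++\mu_-\ge3>5/2+\alpha pd\ge|\mu_+-\mu_-|$, and $\mu_\pm>0$. With $H=B_\iota^*B_\iota$, we have shown that the vector supported in $S$ with
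\[
x_S=H_{SS}^{-1}\big((Hu^\iota)_S-\alpha(1,1)\big)
\]
satisfies
\begin{equation}\label{strict1}
x_S>0,\qquad|(H(u^\iota-x))_t|<\alpha\quad\text{for }t\in T_\iota\setminus S.
\end{equation}
So it is a minimizer for $B_\iota$. Its refitted solution $\hat x_S=H_{SS}^{-1}(Hu^\iota)_S$ is given by \eqref{mu} with $\alpha$ replaced by $0$. Since $\alpha\in\Lambda_p$,
\[
|1-10p|\ge\alpha p(1-2p^2)-5d\ge0.09\cdot0.96-0.05>0.03,
\]
and therefore
\begin{equation}\label{strict2}
\|\hat x_S\|\ge\frac{|1-10p|}{2\sqrt2\,d}>\frac M{100}.
\end{equation}

To obtain injectivity, replace $B_\iota$ by $B^\varepsilon_\iota x=(B_\iota x,\varepsilon x)$. This adds $\varepsilon^2$ to the diagonal of $H$. The formulas for $x_S$ and $\hat x_S$ are continuous in $(\varepsilon,\alpha)$. Hence one small $\varepsilon\in(0,1)$ preserves \eqref{strict1} and \eqref{strict2} for all $p$ and all $\alpha\in\Lambda_p$. The vector $x$ is then the unique minimizer. Take $B=B_0^\varepsilon\oplus B_1^\varepsilon$ and $u=u^0\oplus u^1$. Minimization and refitting both act separately on the two summands. Finally $\|a_t\|^2\le2$ gives $\|B\|^2\le M+3\le2M$.
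\end{proof}

\begin{theorem}[Divergence]\label{div}
There are an injective compact operator $A$ on $\ell_2$ and an $x^\dagger\in\ell_1$ such that, for $\beta=0$ and exact data, the refitted solutions $\hat x_\alpha$ satisfy
\[
\|\hat x_\alpha\|\ge\alpha^{-1/4}\quad\text{for all }\alpha\in(0,1],\qquad\inf_{\alpha>0}\|\hat x_\alpha-x^\dagger\|>0.
\]
Consequently no rule $\alpha=\alpha(\delta,y^\delta)>0$ makes refitted $\ell_1$ regularization convergent at $x^\dagger$.
\end{theorem}
\begin{proof}
For $k\ge1$ take $B^{(k)}$ and $u^{(k)}$ from Lemma \ref{block} with $M_k=100\cdot2^{\lceil k/2\rceil}$, and put
\[
A=\bigoplus_k2^{-3k/8}B^{(k)},\qquad x^\dagger=\bigoplus_k2^{-k/4}u^{(k)}.
\]
The blocks are injective and their norms tend to zero. So $A$ is injective and compact, and clearly $x^\dagger\in\ell_1$. After the substitution $x=2^{-k/4}v$, the functional on block $k$ is a multiple of
\[
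\tfrac12\|B^{(k)}(v-u^{(k)})\|^2+2^k\alpha\|v\|_{\ell_1}.
\]
Given $\alpha\le1$, choose $k\ge1$ with $2^k\alpha\in[1,2]$. Then $\|\hat x_\alpha\|\ge2^{-k/4}M_k/100\ge2^{k/4}\ge\alpha^{-1/4}$.

For $\alpha\ge\alpha_0>0$, \eqref{firstbound} gives $\|\hat x_\alpha\|_0\le\|A\|^2\|y\|^2/\alpha_0^2$. Since $x^\dagger$ has infinite support, these vectors also stay away from $x^\dagger$. The last assertion holds because exact data are admissible at every noise level.
\end{proof}

For the same $A$ and $x^\dagger$, refitting converges for every fixed $\eta\in(0,1)$, by Lemma \ref{conv}(ii) and Theorem \ref{refitconv}. Theorem \ref{div} concerns plain least squares and does not apply to the sign-constrained refitting of \cite{BBRS17}.

\section{Computational approach}\label{sec5}

Global minimization with the $\ell_1-\ell_2$ penalty is NP-hard \cite{OY24}. However, Theorem \ref{lin}(i)--(iii), Lemma \ref{conv}(ii) and Theorem \ref{refitconv}(i) use minimality only through \eqref{stat} and \eqref{second}. To obtain these two conditions, we add steps of negative curvature, a classical device \cite{MS79}, to the ST-$(\alpha\ell_1-\beta\ell_2)$ iteration of \cite{DH19,DH20}.

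Let $F=A$ be compact and linear, and $0<\beta<\alpha$. Denote componentwise soft thresholding at level $t$ by $\mathbb S_t$. We need a finitely supported $x^0$ with $\J(x^0)<\J(0)$. A small multiple of $e_i$ will do if $|(A^*y^\delta)_i|>\alpha-\beta$.

\medskip\noindent
{\bf Algorithm 1.} Choose such an $x^0$, a number $\lambda\ge\|A\|^2$ and positive tolerances $\varepsilon_k\to0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Put
\[
x=\mathbb S_{\alpha/\lambda}\Big(x^k+\frac{\beta x^k}{\lambda\|x^k\|}-\frac1\lambda A^*(Ax^k-y^\delta)\Big).
\]
\item While there is a unit vector $h\in\ell_2(I(x))$ with $Q_x(h)<-\varepsilon_k$, do the following. Choose the sign of $h$ so that $\phi(t)=\J(x+th)$ has $\phi'(0)\le0$. Let $T\in(0,\infty]$ be the first $t>0$ at which a component in $I(x)$ vanishes. Replace $x$ by $x+t^*h$, where $t^*$ minimizes $\phi$ over $0\le t\le T$.
\item Put $x^{k+1}=x$.
\end{enumerate}
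The test in Step 2 is a symmetric eigenvalue problem of size $\|x\|_0$.

\begin{theorem}
Step 2 always terminates. The sequence $\{x^k\}$ has cluster points, and each of them is nonzero and satisfies \eqref{stat} and \eqref{second}.
\end{theorem}
\begin{proof}
With $r=Ax^k-y^\delta$, Step 1 minimizes the $\lambda$-strongly convex function
\[
v\mapsto\tfrac12\|r\|^2+\langle A^*r,v-x^k\rangle+\tfrac\lambda2\|v-x^k\|^2+\alpha\|v\|_{\ell_1}-\beta\langle x^k,v\rangle/\|x^k\|.
\]
This function majorizes $\J$ and agrees with it at $x^k$. So Step 1 lowers $\J$ by at least $\frac\lambda2\|x-x^k\|^2$. Step 2 increases neither $\J$ nor the support. In particular $\|r\|\le\|y^\delta\|$, and by induction all iterates are supported in the finite set
\[
\Lambda=I(x^0)\cup\{i\mid\|Ae_i\|\,\|y^\delta\|>\alpha\}.
\]
They lie in $L=\{v\in\ell_2(\Lambda)\mid\J(v)\le\J(x^0)\}$, which is compact and does not contain $0$.

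By uniform continuity near $L$, there is $t_0>0$, depending on $k$ but not on the pass through Step 2, such that $\phi''(t)=Q_{x+th}(h)\le-\varepsilon_k/2$ for $0\le t<\min\{t_0,T\}$. Thus $\phi$ is strictly decreasing on this interval. Either $t^*=T$ and the support shrinks, or $T>t_0$ and $\phi(t^*)\le\phi(0)-\varepsilon_kt_0^2/4$. Since $\J\ge0$, Step 2 terminates.

The decrease in Step 1 shows that its displacement tends to zero. So a cluster point $x^*\in L$ is a fixed point of Step 1, which is equivalent to \eqref{stat}. Along a subsequence converging to $x^*$ we eventually have $I(x^*)\subset I(x^k)$. Hence $Q_{x^k}(h)\ge-\varepsilon_{k-1}$ for unit vectors $h\in\ell_2(I(x^*))$, and \eqref{second} follows in the limit.
\end{proof}

These cluster points obey the support bounds of Theorem \ref{lin}. If $A$ is injective and the parameters are chosen as in Section 2.2, they converge to $x^\dagger$, and so do their refitted solutions.

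\section{Conclusion}

In an ill-posed problem, the term $-\beta\|\cdot\|_{\ell_2}$ restricts the regularized solutions to supports on which the operator is bounded below at the scale $\sqrt\beta$. This bounds the support size by a count of singular values and makes least-squares refitting convergent. Both properties fail in general for $\ell_1$ regularization. Under a componentwise nonlinearity $b$, the cut-off persists if $\eta>|b''(0)|\,\|x^\dagger\|$ and can be lost if $\eta<|b''(0)|\,\|x^\dagger\|$. Our lower bounds are worst-case results and say nothing about typical data. For nonlinear $b$, we have not determined the exact growth of the support at the threshold itself.

\end{document}
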